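\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\qdisc}{\textnormal{q-disc}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Theory of Output-Side Identification:\\ $n+1$ Generic Domains Determine a Latent Graphical Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an unknown invertible generator is applied to latent vectors in $\R^n$, its outputs do not determine the latent coordinates. A common remedy is to observe the outputs in several domains, between which the latent distribution shifts. Previous nonparametric guarantees use $2n+1$ domains to recover independent coordinates, and $2n+|E|+1$ domains to recover a latent Markov network with edge set $E$. We prove that the exact number needed for generic recovery is $n+1$, for every graph that is not complete. The same holds for the moral graph of a latent Bayesian network. The generator and the competing models are subject to no parametric restriction, and with $n$ domains recovery fails on an open set of models. For analytic densities we also derive a stability bound in terms of a quad discrepancy.
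\end{abstract}

\section{Introduction}

In nonlinear independent component analysis (ICA) and in causal representation learning, the learner sees the outputs $g(s)$ of an unknown generator and tries to recover the latent vector $s\in\R^n$. One output distribution is not enough~\cite{HP}. The usual approach is to collect outputs from several domains that share $g$, and to look for an inverse of $g$ under which all of them have a simple dependence structure. For example, cells may be imaged under several treatments, each of which changes the distribution of the underlying biological factors. Every domain then costs an experiment.

This raises the question of how many domains are needed. For independent coordinates, the general guarantee uses $2n+1$~\cite{HST}. For dependent coordinates it uses $2n+|E|+1$, where $E$ is the edge set of the latent Markov network~\cite{ZXNZ}, and this can be quadratic in $n$. Much work lowers these counts by restricting the model or weakening the conclusion (Sec.~\ref{sec:setting}). To our knowledge, the least number for the unrestricted problem has remained open. We show that for generic models it is $n+1$; see Fig.~\ref{fig:counts}.

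Our setting is related to the work of Galanti and Wolf~\cite{GW} on domains that are seen only through their outputs. They pull the outputs back through a learned inverse and measure discrepancy in the feature space. They also introduce a quad discrepancy, an alternating sum over a $2\times2$ array in which shared terms cancel. We apply a classical alternating sum of similar form to the log loss of the pulled-back outputs, over the rectangles of a large finite grid. Each grid point has $n$ unknown latent coordinates and supplies one equation per domain. The Jacobian of the learned inverse would add further unknowns at each point, but the cancellation determines it from the border of the grid. With $n+1$ domains the equations therefore outnumber the unknowns.

In addition to Markov networks and Bayesian networks, we treat models with an invariant block, which arise in domain adaptation. We then construct flows showing that $n$ domains do not suffice.

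\begin{figure}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Latent model & Earlier guarantee & Generic guarantee here\\
\hline
Independent coordinates & $2n+1$ \cite{HST} & $n+1$ (Cor.~\ref{cor:markov})\\
Markov network with edges $E$ & $2n+|E|+1$ \cite{ZXNZ} & $n+1$ (Cor.~\ref{cor:markov})\\
Bayesian network with moral edges $E$ & $2n+|E|+1$ \cite{ZXNZ} & $n+1$ (Cor.~\ref{cor:bayes})\\
$n$ changing coordinates and an invariant block & $2n+1$ \cite{Kong} & $n+1$ (Cor.~\ref{cor:block})\\
\hline
\end{tabular}
\caption{\label{fig:counts} The number of domains used for identification. The matching lower bound is Cor.~\ref{cor:sharp}.}
\end{figure}

\section{Preliminaries}

We first describe the problem and the known guarantees, and then express conditional independence through a discrepancy.

\subsection{Learning from the outputs of several domains}\label{sec:setting}

Let $n\ge2$, and let $G$ be a graph on $[n]=\{1,\dots,n\}$. A distribution on $\R^n$ is \emph{Markov} with respect to $G$ if any two distinct non-adjacent coordinates are conditionally independent given all the others. For positive densities and the empty graph, this means that the coordinates are independent.

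There are $m$ latent distributions $D_0,\dots,D_{m-1}$, called \emph{domains}. They are Markov with respect to $G$ and have smooth positive densities $p_0,\dots,p_{m-1}$. We write $f\circ D$ for the law of $f(s)$ when $s\sim D$. The learner is given the output distributions $D^y_u=g\circ D_u$, where $g$ is injective. It does not know $g$, $G$ or the domains.

A \emph{candidate inverse} is a map $\hat g$ for which $\phi=\hat g\circ g$ is a $C^1$ diffeomorphism of $\R^n$. For example, if $g$ and a learned generator are $C^1$ embeddings with the same image, then the inverse of the learned generator is a candidate. We denote
\[
t=\phi(s),\qquad h=\phi^{-1},\qquad J(t)=Dh(t),\qquad J_{ia}=\partial s_i/\partial t_a .
\]
The pulled-back distribution $\hat g\circ D_u^y$ has the continuous positive density
\begin{equation}\label{eq:q}
q_u(t)=p_u(h(t))\,|\det J(t)| .
\end{equation}
A pair $(\phi,\hat G)$ is \emph{compatible} if every $q_u$ is Markov with respect to the graph $\hat G$. The \emph{ratio map} is
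\[
r:\R^n\to\R^{m-1},\qquad r_u=\log p_u-\log p_0 .
\]

\paragraph{Identification}
Let $\Gamma(i)$ consist of $i$ and its neighbors in $G$, and put $U(i)=\{j:\Gamma(i)\subseteq\Gamma(j)\}$. This set contains $i$. It is a clique, since $j,j'\in U(i)$ gives $j\in\Gamma(i)\subseteq\Gamma(j')$.

\begin{definition}[Identifying domains]\label{def:id}
The domains are \emph{identifying} if, for every compatible pair $(\phi,\hat G)$,
\begin{itemize}
\item $\hat G$ has at least as many edges as $G$;
\item if the numbers of edges are equal, there is an isomorphism $\pi:G\to\hat G$ such that each $t_{\pi(i)}$ is a function of $s_{U(i)}$ alone.
\end{itemize}
\end{definition}

This is the notion of recovery in~\cite{ZXNZ}. It says that a sparsest compatible model has the correct graph, and recovers every coordinate with $U(i)=\{i\}$ up to a scalar change of variable. For the empty graph it is the usual identifiability of nonlinear ICA. The dependence on $U(i)$ is unavoidable. Indeed, if a clique $C$ contains $i$, then $C\cup U(i)$ is a clique. An invertible replacement of $s_i$ by a function of $s_{U(i)}$ thus preserves factorization over cliques, which is equivalent to the Markov property for positive densities.

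\paragraph{Known guarantees}
We restate the two closest results in this notation. They serve only for comparison.

\begin{theorem}[\cite{HST}]\label{thm:hst}
Let $G$ be empty. If the $2n$ vectors $\partial_ir(s)$, $\partial_i^2r(s)$ are linearly independent at every $s$, then the domains are identifying among smooth candidates.
\end{theorem}

\begin{theorem}[\cite{ZXNZ}]\label{thm:zxnz}
Let $G$ have edge set $E$. If the $2n+|E|$ vectors $\partial_ir(s)$, $\partial_i^2r(s)$ for $i\in[n]$ and $\partial_i\partial_jr(s)$ for $\{i,j\}\in E$ are linearly independent at every $s$, then the domains are identifying among smooth candidates.
\end{theorem}

These vectors lie in $\R^{m-1}$, which gives the counts in Fig.~\ref{fig:counts}. Smaller counts are known in other formulations. If both the true and the competing model are exponential families with $k$ statistics per coordinate, then $nk+1$ domains are used~\cite{TCL,iVAE}. In~\cite{Li}, $n+1$ domains identify the block of changing coordinates, without separating its members. Other works assume single-node interventions~\cite{vK,Varici}, piecewise affine generators~\cite{Kivva}, or structure in the Jacobian of the generator~\cite{Zheng,Timilsina}. We make none of these restrictions.

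\subsection{Conditional independence and quad discrepancy}

For distinct $a,b\in[n]$, an \emph{$(a,b)$-rectangle} consists of four points $t^{kl}=t+x_ke_a+y_le_b$ with $k,l\in\{0,1\}$. Here $e_a,e_b$ are coordinate vectors.

\begin{definition}[Quad discrepancy of a candidate]
For $K\subseteq\R^n$, let
\[
\qdisc_{ab}(\phi,K)=\max_u\ \sup\Big|\log q_u(t^{11})-\log q_u(t^{10})-\log q_u(t^{01})+\log q_u(t^{00})\Big|,
\]
where the supremum is over the $(a,b)$-rectangles in $\phi(K)$.
\end{definition}

In~\cite{GW} the four entries are risks under four distributions. Here they are log losses at four points, so the alternating sum is a classical log odds ratio. It is also the finite form of the cross-derivative criterion of~\cite{Lin}.

The coordinates $t_a,t_b$ are conditionally independent under $q_u$ exactly when $q_u$ is almost everywhere a product of two factors, one free of $t_a$ and the other free of $t_b$. Since $q_u$ is positive and continuous, this is equivalent to the vanishing of every alternating sum above. Therefore,
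\begin{equation}\label{eq:compat}
(\phi,\hat G)\text{ is compatible}\iff \qdisc_{ab}(\phi,\R^n)=0\ \text{ for every non-edge }\{a,b\}\text{ of }\hat G .
\end{equation}

\section{Output-side identification}

In this section $m=n+1$, so that $Dr$ is a square matrix. Some models have to be excluded: the domains $\mathcal N(\mu_u,I)$ remain product distributions after a rotation, however many of them there are. We show that the exceptions have measure zero in any sufficiently rich family.

Let $\Theta$ be an open subset of a Euclidean space. For $\theta\in\Theta$, let $p_{0,\theta},\dots,p_{n,\theta}$ be positive densities that are Markov with respect to $G$ and smooth in $(\theta,s)$. Their ratio map is $r_\theta$. The family describes only the true model, and the densities $q_u$ of a competitor need not belong to it. Put
\[
N=2n^2+2n+1,\qquad M=(N+1)^2 .
\]

\paragraph{Assumptions}
We use two properties of the family. Sec.~\ref{sec:models} obtains both by arbitrarily small perturbations of any given model.

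\begin{assumption}[First-order variability]\label{as:rank}
For almost every $\theta$, the matrix $Dr_\theta(s)$ is invertible for a dense set of $s$.
\end{assumption}

\begin{assumption}[Interpolation]\label{as:interp}
There is a collection $\mathcal C$ of subsets of $[n]$ such that every vertex and every edge of $G$ lies in a member of $\mathcal C$, and the following holds. Let $\theta\in\Theta$, $C\in\mathcal C$ and $z\in\R^M$, and let $s^1,\dots,s^M$ have pairwise distinct projections $s^\nu_C$. Then there are a direction $\dot\theta$ and constants $c_0,\dots,c_n$ such that, for all $u$ and $\nu$,
\[
\partial_{\dot\theta}\log p_{u,\theta}(s^\nu)=z_\nu+c_u,\qquad \partial_{\dot\theta}Dr_\theta(s^\nu)=0 .
\]
\end{assumption}

\subsection{Identification from $n+1$ domains}

For an array $(v^{kl})_{0\le k,l\le N}$ of numbers, vectors or matrices, let $\square v$ be its array of quad differences,
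\[
(\square v)_{kl}=v^{kl}-v^{k0}-v^{0l}+v^{00},\qquad 1\le k,l\le N .
\]
A \emph{configuration} $\xi$ consists of points $s^{kl}\in\R^n$ and matrices $A_k,B_l\in\R^{n\times n}$, for $0\le k,l\le N$. It is \emph{admissible} for $(\theta,C)$ if the $M$ projections $s^{kl}_C$ are pairwise distinct and all the matrices $Dr_\theta(s^{kl})$ and $A_k+B_l$ are invertible. Whenever these matrices are invertible, define $\Psi=(\Psi_1,\Psi_2)\in\R^{nN^2}\times\R^{N^2}$ by
\begin{equation}\label{eq:psi}
\begin{aligned}
\Psi_1(\theta,\xi)&=\square\big[r_\theta(s^{kl})\big],\\
\Psi_2(\theta,\xi)&=\square\big[\log p_{0,\theta}(s^{kl})-\log|\det Dr_\theta(s^{kl})|+\log|\det(A_k+B_l)|\big].
\end{aligned}
\end{equation}

No candidate inverse appears in these expressions. This will let us exclude all wrong candidates with a single null set. The next proof is a parametric transversality argument, of the kind used for generic embeddings in~\cite{SYC}.

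\begin{lemma}\label{lem:grid}
If Assumption~\ref{as:interp} holds, then for almost every $\theta$ and every $C\in\mathcal C$, no admissible configuration satisfies $\Psi(\theta,\xi)=0$.
\end{lemma}

\begin{proof}
Fix $C$. The pairs $(\theta,\xi)$ with $\xi$ admissible form an open set, on which $\Psi$ is smooth. We show that its derivative is onto at every point.

The derivative of $\Psi_1$ with respect to the points $s^{kl}$, $k,l\ge1$, is block diagonal with blocks $Dr_\theta(s^{kl})$. It is therefore onto $\R^{nN^2}$.

Next, apply Assumption~\ref{as:interp} with $z_{kl}$ arbitrary for $k,l\ge1$ and zero otherwise. In the direction $\dot\theta$, all the vectors $r_\theta(s^{kl})$ have the same derivative $(c_u-c_0)_u$, so $\partial_{\dot\theta}\Psi_1=0$. The determinants in Eq.~\ref{eq:psi} have zero derivative, so $\partial_{\dot\theta}\Psi_2=(z_{kl})_{k,l\ge1}$. Thus the image of the derivative contains $\{0\}\times\R^{N^2}$ and projects onto the first factor. It is the whole space.

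It follows that $\Psi^{-1}(0)$ is empty or is a submanifold of codimension $(n+1)N^2$. A configuration has $n(N+1)^2+2(N+1)n^2$ coordinates, and
\[
(n+1)N^2-n(N+1)^2-2(N+1)n^2=N(N-2n^2-2n)-2n^2-n=n+1>0 .
\]
The submanifold has dimension less than $\dim\Theta$, so its projection to $\Theta$ has measure zero. Finally, $\mathcal C$ is finite.
\end{proof}

\begin{theorem}[Identification]\label{thm:main}
If Assumptions~\ref{as:rank} and~\ref{as:interp} hold, then for almost every $\theta$ the $n+1$ domains $p_{0,\theta},\dots,p_{n,\theta}$ are identifying.
\end{theorem}

\begin{proof}
Fix $\theta$ outside the null sets of Assumption~\ref{as:rank} and Lem.~\ref{lem:grid}, and omit it from the notation. Let $(\phi,\hat G)$ be compatible.

\emph{Step 1: zeros of the Jacobian.} We claim that for every non-edge $\{a,b\}$ of $\hat G$,
\begin{equation}\label{eq:support}
J_{ia}(t)J_{jb}(t)=0\qquad\text{for all } t\in\R^n,\ i\in[n],\ j\in\Gamma(i).
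\end{equation}
Suppose that this fails for some $i,j$, and choose $C\in\mathcal C$ containing both. It then fails on an open set. By Assumption~\ref{as:rank}, there is an open box on which $J_{ia}\neq0$, $J_{jb}\ne0$ and $Dr(h(t))$ is invertible. Inside this box take a grid
\begin{equation}\label{eq:grid}
t^{kl}=t^*+x_ke_a+y_le_b,\qquad s^{kl}=h(t^{kl}),\qquad 0\le k,l\le N .
\end{equation}

We can choose the $x_k,y_l$ so that the projections $s_C^{kl}$ are pairwise distinct. Indeed, if $k\ne k'$, then varying $x_k$ changes $s_i^{kl}$ strictly monotonically and leaves $s^{k'l'}$ fixed. If $l\ne l'$, the same holds for $y_l$ and $s_j^{kl}$. Each coincidence thus defines a closed set with empty interior, and there are finitely many of them.

Let $R=r\circ h$, which is a $C^1$ map. By Eq.~\ref{eq:q}, $R_u=\log q_u-\log q_0$. By Eq.~\ref{eq:compat},
\[
\square\big[R(t^{kl}+v)\big]=0\qquad\text{for all }v\in\R^n .
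\]
Taking $v=0$ gives $\Psi_1=0$. Differentiating in $v$ gives $\square[DR(t^{kl})]=0$. Hence $DR(t^{kl})=A_k+B_l$ for all $k,l$, where
\begin{equation}\label{eq:AB}
A_k=DR(t^{k0}),\qquad B_l=DR(t^{0l})-DR(t^{00}).
\end{equation}
By the chain rule, $DR=Dr(h)J$, which is invertible on the box. So the configuration is admissible. In addition, Eq.~\ref{eq:q} becomes
\begin{equation}\label{eq:q0}
\log q_0(t)=\log p_0(h(t))-\log|\det Dr(h(t))|+\log|\det DR(t)| .
\end{equation}
Therefore $\Psi_2=\square[\log q_0(t^{kl})]=0$. This contradicts Lem.~\ref{lem:grid} and proves Eq.~\ref{eq:support}.

\emph{Step 2: the graph.} This step follows the argument of~\cite{ZXNZ}. Fix $t$. Since $\det J(t)\ne0$, there is a permutation $\pi$ with $J_{i,\pi(i)}(t)\ne0$ for all $i$. By Eq.~\ref{eq:support}, $\pi$ maps the edges of $G$ to edges of $\hat G$. So $\hat G$ has at least as many edges as $G$.

Assume from now on that the numbers are equal. Then $\pi$ is an isomorphism. Suppose $J_{i,\pi(k)}(t)\ne0$. For each $j\in\Gamma(i)$ we have $J_{i,\pi(k)}J_{j,\pi(j)}\ne0$, so $\pi(k)$ and $\pi(j)$ are equal or adjacent. Hence $j\in\Gamma(k)$. This shows that $k\in U(i)$.

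\emph{Step 3: one permutation for all points.} The relation $k\in U(i)$ is reflexive and transitive. So the matrices whose $(i,k)$ entry vanishes for all $k\notin U(i)$ form a unital algebra, and the invertible ones form a closed subgroup $\mathbb G$ of $GL_n(\R)$. Let $P_\pi e_k=e_{\pi(k)}$. By Step 2, each $J(t)$ lies in a coset $\mathbb GP_\pi^{-1}$ with $\pi$ an isomorphism.

These finitely many cosets are closed, and any two are equal or disjoint. Since $J$ is continuous and $\R^n$ is connected, one coset contains every $J(t)$. Taking inverses gives $P_\pi^{-1}D\phi(s)\in\mathbb G$ for all $s$. That is, $\partial t_{\pi(i)}/\partial s_k$ vanishes identically for $k\notin U(i)$.
\end{proof}

Thms.~\ref{thm:hst} and~\ref{thm:zxnz} obtain Eq.~\ref{eq:support} from a linear system at one point, and spend one domain on each unknown of that system. Thm.~\ref{thm:main} uses many points at once. A denser graph requires a richer family in Assumption~\ref{as:interp}, but it leaves the count in Lem.~\ref{lem:grid} unchanged.

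\subsection{A discrepancy bound}

We next bound the violation of Eq.~\ref{eq:support} for a candidate that is only approximately compatible. We use the {\L}ojasiewicz inequality~\cite[Thm.~6.4]{BM} in the following form. If $F_1,F_2$ are real analytic near a compact semialgebraic set $\mathcal K$, and every zero of $F_1$ in $\mathcal K$ is a zero of $F_2$, then $|F_2|\le c|F_1|^\beta$ on $\mathcal K$ for some $c,\beta>0$.

\begin{theorem}\label{thm:stable}
Fix $\theta$ as in the proof of Thm.~\ref{thm:main}, and suppose that its densities are real analytic. Let $K$ be a closed ball on which $Dr$ is invertible, let $K'$ be the concentric ball of half the radius, and let $L\ge1$. There is $\alpha>0$ such that, whenever $\phi$, $h$ and $J$ are $L$-Lipschitz,
\[
\sup_{t\in\phi(K')}|J_{ia}(t)J_{jb}(t)|\lesssim \qdisc_{ab}(\phi,K)^{\alpha}\qquad\text{for all }a\ne b,\ i\in[n],\ j\in\Gamma(i).
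\]
The exponent and the implied constant depend only on the domains, $K$ and $L$.
\end{theorem}

\begin{proof}
Let $\epsilon=\qdisc_{ab}(\phi,K)$. The left side is at most $L^2$, so we may assume that $\epsilon$ is below a small constant. Let $t^*\in\phi(K')$ satisfy $\delta=|J_{ia}(t^*)J_{jb}(t^*)|>0$, and choose $C\in\mathcal C$ containing $i,j$. Put $\rho=\operatorname{radius}(K)/(4L)$. The ball of radius $2\rho$ around $t^*$ lies in $\phi(K)$.

For a small constant $c_1$, the $(a,b)$-square of side $c_1\delta$ centered at $t^*$ lies within distance $\rho$ of $t^*$, and on it $|J_{ia}|,|J_{jb}|\ge\delta/(2L)$. Form the grid of Eq.~\ref{eq:grid} in this square, with independent uniform $x_k,y_l$. By the monotonicity used in Step 1, two given projections are within distance $\eta$ with probability at most $4L\eta/(c_1\delta^2)$. By a union bound, there is a grid for which
\begin{equation}\label{eq:sep}
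\|s_C^{kl}-s_C^{k'l'}\|\gtrsim\delta^2\qquad\text{for all }(k,l)\ne(k',l').
\end{equation}

For $\|v\|\le\rho$, the map $v\mapsto\square[R(t^{kl}+v)]$ has norm $O(\epsilon)$, and its derivative has a bounded Lipschitz constant. Taylor's formula with $\|v\|=\sqrt\epsilon$ gives $\square[DR(t^{kl})]=O(\sqrt\epsilon)$. Thus the matrices of Eq.~\ref{eq:AB} satisfy
\[
A_k+B_l=DR(t^{kl})+O(\sqrt\epsilon).
\]
Also, $|\det DR(t^{kl})|\ge L^{-n}\min_K|\det Dr|$. For suitable constants $c_2,c_3>0$, the resulting configuration $\xi$ therefore lies in
\[
\mathcal K=\big\{s^{kl}\in K,\ \ \|A_k\|,\|B_l\|\le c_2,\ \ |\det(A_k+B_l)|\ge c_3\ \text{ for all }k,l\big\}.
\]
By Eq.~\ref{eq:q0}, $\|\Psi(\theta,\xi)\|\lesssim\sqrt\epsilon$.

Let $F_1=\|\Psi(\theta,\cdot)\|^2$, and let $F_2$ be the product of the squared distances between the projections $s_C^{kl}$. Both are analytic near $\mathcal K$. By Lem.~\ref{lem:grid}, every zero of $F_1$ in $\mathcal K$ is a zero of $F_2$. The {\L}ojasiewicz inequality and Eq.~\ref{eq:sep} give $\delta^{2M(M-1)}\lesssim F_2(\xi)\lesssim\epsilon^\beta$. Taking the smallest exponent over $C\in\mathcal C$ proves the bound.
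\end{proof}

\section{Latent graphical models}\label{sec:models}

We now verify the assumptions for the standard classes of models. Below, $\tanh$ acts coordinatewise.

\subsection{Markov networks and independent coordinates}

Let $\mathcal C$ consist of the vertices and the edges of $G$. Let $\theta$ list the coefficients of polynomials $P_C$ in $|C|$ variables, of degree at most $M-1$. Given domains $p_0,\dots,p_n$, define
\begin{equation}\label{eq:tilt}
p_{u,\theta}(s)=\frac{p_u(s)}{Z_u(\theta)}\exp\Big(\sum_{C\in\mathcal C}P_C(\tanh s_C)\Big),
\end{equation}
where $Z_u(\theta)$ is the normalizing constant. All the domains are multiplied by the same bounded function.

\begin{corollary}\label{cor:markov}
Let $p_0,\dots,p_n$ be Markov with respect to $G$, with $Dr$ invertible on a dense set. Then the domains of Eq.~\ref{eq:tilt} are identifying for almost every $\theta$.
\end{corollary}

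\begin{proof}
No term in the exponent involves two non-adjacent coordinates, so the Markov property is preserved. The exponent is linear in $\theta$ with bounded coefficients, so $Z_u$ is smooth. The map $r_\theta-r$ is constant in $s$. This gives Assumption~\ref{as:rank} and the second identity of Assumption~\ref{as:interp}.

Given $M$ distinct points, a product of $M-1$ affine functions can be chosen to equal one at a given point and zero at the others. So a variation of $P_C$ can take any values $z_\nu$ at the points $\tanh s^\nu_C$. This gives the first identity, with $c_u=-\partial_{\dot\theta}\log Z_u$. Thm.~\ref{thm:main} now applies.
\end{proof}

The shifts between the domains need not be generic here. They may be sparse or parametric, provided that the rank condition holds.

The rank condition can itself be obtained by a small perturbation. For $u\ge1$, multiply $p_u$ by $\exp(\lambda\tanh s_u)$ and normalize. At a fixed $s$, the new determinant is $\det(Dr(s)+\lambda\diag(\tanh's_u))$, a polynomial of degree $n$ in $\lambda$. For all but countably many $\lambda$, it is nonzero at every rational $s$.

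\subsection{Bayesian networks}

Fix a directed acyclic graph with parent sets $\mathrm{pa}(i)$, and let $C_i=\{i\}\cup\mathrm{pa}(i)$. Its \emph{moral graph} $G$ joins two vertices if they lie in a common $C_i$. Consider domains
\[
p_u(s)=\prod_ip_{u,i}(s_i\mid s_{\mathrm{pa}(i)}),\qquad u=0,\dots,n,
\]
with positive conditional densities and smooth conditional distribution functions $F_{u,i}$. They are Markov with respect to $G$. The perturbation of Eq.~\ref{eq:tilt} may destroy the directed factorization, so we use one that preserves it.

The map $\kappa_{u,i}(s_{C_i})=(F_{u,i}(s_i\mid s_{\mathrm{pa}(i)}),\tanh s_{\mathrm{pa}(i)})$ is injective and has an invertible Jacobian. Let $W_i$ be the space of polynomials $w(x,y)$ on $[0,1]\times[-1,1]^{\mathrm{pa}(i)}$, of degree at most $4M$, such that $\int_0^1w(x,y)\,dx=0$ for every $y$. Let $\Theta$ consist of the collections $\theta=(w_{u,i})$ with $w_{u,i}\in W_i$ and $\max|w_{u,i}|<1$. This is an open convex neighborhood of zero. Define
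\begin{equation}\label{eq:bayes}
p_{u,\theta}(s)=\prod_ip_{u,i}(s_i\mid s_{\mathrm{pa}(i)})\,\big(1+w_{u,i}(\kappa_{u,i}(s_{C_i}))\big).
\end{equation}
By the substitution $x=F_{u,i}$, each factor is again a conditional density.

\begin{corollary}\label{cor:bayes}
For any $n+1$ Bayesian networks as above, the domains of Eq.~\ref{eq:bayes} are identifying for the moral graph, for almost every $\theta\in\Theta$.
\end{corollary}

\begin{proof}
We first show that an element of $W_i$ can have any prescribed values and gradients at $M$ distinct points $(x^\nu,y^\nu)$. Square the interpolating products from the previous proof, multiply them by suitable affine functions, and add. This gives a polynomial $P$ of degree at most $2M-1$ with the prescribed data. Put $Q(x)=\prod_\nu(x-x^\nu)^2$. Then
\[
P(x,y)-Q(x)\,\frac{\int_0^1P(x',y)\,dx'}{\int_0^1Q(x')\,dx'}
\]
has the same data and belongs to $W_i$.

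For Assumption~\ref{as:interp}, take $\mathcal C=\{C_1,\dots,C_n\}$ and fix $C_i$. For each $u$, choose $\dot w_{u,i}\in W_i$ with the same value and gradient as $z_\nu(1+w_{u,i})$ at $\kappa_{u,i}(s^\nu_{C_i})$, for every $\nu$. Leave the other polynomials fixed. Then
\[
\partial_{\dot\theta}\log p_{u,\theta}=\frac{\dot w_{u,i}}{1+w_{u,i}}\circ\kappa_{u,i}
\]
has value $z_\nu$ and gradient zero at $s^\nu$. Both identities follow.

For Assumption~\ref{as:rank}, fix $s$. For $u=1,\dots,n$, choose $\bar w_u\in W_u$ such that $\bar w_u\circ\kappa_{u,u}$ has value zero and gradient $e_u$ at $s$. Take $w_{u,u}=\lambda\bar w_u$, and set the other polynomials to zero. This adds $\lambda I$ to $Dr(s)$, which makes it invertible for small $\lambda\ne0$. So $\det Dr_\theta(s)$ is a nonzero rational function of $\theta$, and vanishes only on a null set. Take the union of these null sets over rational $s$, and apply Thm.~\ref{thm:main}.
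\end{proof}

\subsection{Models with an invariant block}

In domain adaptation, the latent vector is often split into content $c\in\R^k$ and style $s\in\R^n$, where only the style shifts~\cite{Kong,Li}. Suppose that the domains have positive continuous densities $p(c\mid s)p_u(s)$. A candidate is now a $C^1$ diffeomorphism $(c,s)\mapsto(\hat c,t)$ of $\R^{k+n}$ under which the densities take the form $q(\hat c\mid t)q_u(t)$.

\begin{corollary}\label{cor:block}
Let $p_0,\dots,p_n$ be identifying, with $Dr$ invertible on a dense set, as in Cors.~\ref{cor:markov} and~\ref{cor:bayes}. For every candidate, $t=\phi(s)$ for a $C^1$ diffeomorphism $\phi$ of $\R^n$. If the $q_u$ are Markov with respect to $\hat G$, then $(\phi,\hat G)$ satisfies the conclusions of Def.~\ref{def:id}.
\end{corollary}

\begin{proof}
The first part is the subspace argument of~\cite{Li}. The conditional factors cancel in the density ratios, so $r(s(\hat c,t))$ does not depend on $\hat c$. Hence $Dr\cdot\partial s/\partial\hat c=0$. It follows that $\partial s/\partial\hat c=0$ on a dense set, and so everywhere. The Jacobian is block triangular, so its inverse satisfies $\partial t/\partial c=0$. Thus $s$ and $t$ are mutually inverse $C^1$ functions of each other, and $q_u$ is the density of $\phi\circ D_u$. So $(\phi,\hat G)$ is compatible.
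\end{proof}

\subsection{An explicit criterion}

The null set of Thm.~\ref{thm:main} is not explicit, and a thin parametric class, such as the Gaussians, could lie inside it. For independent coordinates, two more domains give a condition that can be checked directly. The proof uses joint diagonalization, as in linear nonstationary ICA~\cite{PC}.

\begin{theorem}\label{thm:explicit}
Let $G$ be empty and $m=n+3$. Suppose that, on a dense set of $s$,
\[
\det\big(\partial_1r,\dots,\partial_nr,\partial_i^2r,\partial_j^2r\big)\ne0\qquad\text{for all }i\ne j .
\]
Then the domains are identifying among $C^2$ candidates.
\end{theorem}

\begin{proof}
Let $\phi$ be compatible with the empty graph. The mixed derivatives of $r$ and of $r\circ h$ vanish. So, for $a\ne b$,
\[
0=\sum_iJ_{ia}J_{ib}\,\partial_i^2r+\sum_i(\partial_a\partial_bh_i)\,\partial_ir .
\]
At a point of the dense set, take the quotient of $\R^{n+2}$ by the span of the $\partial_ir$. The images of the $\partial_i^2r$ are pairwise independent vectors in a plane. In a suitable basis they are $(\alpha_i,\beta_i)$, where all $\alpha_i\ne0$ and the ratios $\beta_i/\alpha_i$ are distinct.

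The matrices $J^\top\diag(\alpha)J$ and $J^\top\diag(\beta)J$ are diagonal, and the first is invertible. Hence $J^{-1}\diag(\beta_i/\alpha_i)J$ is diagonal, and $J$ is a scaled permutation matrix. Eq.~\ref{eq:support} follows by continuity, and Steps 2 and 3 above complete the proof.
\end{proof}

For product Gaussians, $r=\sum_i(a_is_i+b_is_i^2)$ up to a constant, where $a_i,b_i\in\R^{n+2}$ are differences of natural parameters. The determinant is a polynomial in $s$ with value $4\det(a_1,\dots,a_n,b_i,b_j)$ at zero. So the criterion holds for almost all means and variances.

\section{Fewer domains}

We now show that $n+1$ cannot be lowered. Measure-preserving maps are the classical obstruction for one domain~\cite{HP}, and they can be generated by divergence-free flows~\cite{BBS}. We use flows that also preserve the ratio map. When $m=n$, let $V$ be the Nambu vector field~\cite{Nambu}, defined by
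\[
\langle V,x\rangle=\det(\nabla r_1,\dots,\nabla r_{n-1},x)\qquad\text{for all }x\in\R^n .
\]
It is orthogonal to each $\nabla r_u$. It is divergence free because the form $dr_1\wedge\dots\wedge dr_{n-1}$ is closed.

\begin{theorem}\label{thm:lower}
The domains are not identifying in either of the following cases.
\begin{enumerate}
\item[(a)] $m\le n-1$, and $\Gamma(a)\ne[n]$ for every vertex $a$.
\item[(b)] $m=n$, and there are a bounded open set $\Omega$, a point $s^*\in\Omega$ and a vertex $a$ with $\Gamma(a)\ne[n]$, such that $r(s^*)\notin r(\partial\Omega)$ and $V_a(s^*)\ne0$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we construct a smooth compactly supported vector field $X$ such that
\begin{equation}\label{eq:field}
\operatorname{div}(p_0X)=0,\qquad Dr\cdot X=0,\qquad X_a\not\equiv0\ \text{ for some $a$ with }\Gamma(a)\ne[n].
\end{equation}

In case (a), the rank of $Dr$ attains its maximum, which is at most $n-2$, on an open set. By the constant rank theorem, there is a chart $y_1,\dots,y_n$ in which $r$ depends on neither $y_1$ nor $y_2$. Let $\varrho$ be the density of $D_0$ in this chart, and let $\chi\not\equiv0$ be a bump function supported in it. In these coordinates, take
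\[
X=\varrho^{-1}(\partial_{y_2}\chi,\,-\partial_{y_1}\chi,\,0,\dots,0).
\]
This field is nonzero, so one of its components in the original coordinates is nonzero.

In case (b), take a smooth $\chi$ on $\R^{n-1}$ that equals one at $r(s^*)$ and vanishes near the compact set $r(\partial\Omega)$. Let $X=\chi(r)V/p_0$ in $\Omega$, and $X=0$ outside. This field vanishes near $\partial\Omega$ and satisfies Eq.~\ref{eq:field}.

Since $p_u=e^{r_u}p_0$, Eq.~\ref{eq:field} gives $\operatorname{div}(p_uX)=0$ for every $u$. The flow $\phi_\tau$ of $X$ therefore preserves every domain, and $(\phi_\tau,G)$ is compatible. Choose $b\notin\Gamma(a)$. Since $X_a$ is nonzero and compactly supported, $\partial_bX_a\ne0$ at some point. At that point, $D\phi_\tau=I+\tau DX+O(\tau^2)$. For small $\tau\ne0$, the coordinate $t_a$ thus depends on both $s_a$ and $s_b$. Every $U(i)$ is a clique, so Def.~\ref{def:id} is violated.
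\end{proof}

For the final statement, we equip tuples of domains with the topology of locally uniform convergence of the densities and their derivatives.

\begin{corollary}[The exact number of domains]\label{cor:sharp}
Let $G$ be a graph that is not complete. Among the $m$-tuples of domains that are Markov with respect to $G$, the identifying ones are dense if and only if $m\ge n+1$. The same holds among the Bayesian networks of Cor.~\ref{cor:bayes}, for any directed acyclic graph with moral graph $G$.
\end{corollary}

\begin{proof}
If $m\ge n+1$, perturb the first $n+1$ domains using Cor.~\ref{cor:markov} and the remark after it, or using Cor.~\ref{cor:bayes}. The perturbation can be arbitrarily small, and further domains only remove compatible pairs.

For $m=n$, take a non-edge $\{a,b\}$ and let $D_0=\mathcal N(0,I)$. Let $D_1$ halve the variances of $s_a$ and $s_b$. For each $j\notin\{a,b\}$, let one more domain shift the mean of $s_j$ by one. These are product distributions, so they belong to every class in the statement. Up to a constant,
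\[
r(s)=\big(-(s_a^2+s_b^2)/2,\ (s_j)_{j\ne a,b}\big).
\]
Case (b) holds with $\Omega$ the ball of radius $2$ around the origin and $s^*=e_b$, where $V(s^*)=\pm e_a$. Its two conditions persist under perturbations of $r$ that are small in $C^1(\overline\Omega)$. So an entire neighborhood of this tuple is not identifying.

For $m<n$, complete any tuple close to the first $m$ of these domains by the remaining ones. The flow that preserves all $n$ domains also preserves the first $m$.
\end{proof}

\section{Conclusion}

Generic recovery of an $n$-dimensional latent graphical model from its outputs takes exactly $n+1$ domains, for every graph that is not complete. The cost of one domain per edge in earlier guarantees disappears when quad differences are compared across a grid.

The results concern population distributions, and they give neither an efficient algorithm nor an explicit stability exponent. They also leave open which special tuples of $n$ domains are identifying, and whether $n+1$ domains suffice for generic product Gaussians.

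\end{document}
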